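# A Finite Farkas Lemma and Global Optimality under Reverse Convex Inequality Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Farkas lemma with a finite certificate is proved for systems of $m$ weak or strict reverse convex inequalities, given by continuous convex functions on a Banach space. No closure operation, boundedness, smoothness or constraint qualification is involved. Every inconsistent system has an inconsistent subsystem that depends on at most $m-1$ linear functionals and is certified by at most $2\cdot4^m$ points and recession directions. Exponential growth in $m$ is unavoidable. For difference convex (DC) programs with finitely many constraints and polyhedral convex parts, it follows that a finite optimal value is attained and that global optimality has a finite certificate. For maximizing the minimum of a fixed number of convex functions over a simplex, the number of evaluations needed for certification is determined up to a logarithmic factor. Finally, we characterize the closed convex constraint sets over which every inconsistent finite system of weak reverse convex inequalities has a finite certificate.

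**Key words:** DC optimization, reverse convex constraints, generalized Farkas lemma, finite certificates.

## 1. Introduction

Consider the DC problem

$$(P)\qquad \text{global minimize } g_0(x)-f_0(x)\quad\text{subject to } g_j(x)\leqslant f_j(x),\quad j=1,\dots,q,$$

where all functions are continuous and convex on a real Banach space $X$. When $g_j$ is affine, the constraint has the *reverse convex* form $h(x)\geqslant0$ with $h$ convex. When $g_j$ is a finite maximum of affine functions, it is a finite system of such inequalities. Linear constraints, binary constraints and non-overlap constraints for balls can all be written in this way.

Jeyakumar and Glover [5] characterized global optimality for a DC objective under convex constraints, using a Farkas lemma that involves the closure of a cone. They asked for a dual description of systems containing DC or reverse convex inequalities, and for conditions under which it is non-asymptotic. Dual descriptions were subsequently given in [6, 10], and closedness conditions were studied in [2, 3], among other papers. Descriptions of this kind quantify over affine minorants of the subtracted functions. They generally remain infinite families of conditions, even when the closure can be omitted. Cutting planes give finite certificates of approximate optimality, with bounds that depend on the accuracy; see [15] for a recent analysis.

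For reverse convex programs in $\mathbb R^n$, some finite structure has long been known. Ueing [18] obtained candidate solutions by reversing subsets of the constraints and solving convex programs. Hillestad and Jacobsen [4] studied basic solutions and the polyhedral structure of the convex hull of the feasible set. Boundedness is treated in [14], and existence of solutions for a single DC function with a polyhedral component in [19].

In this paper we show that reverse convex systems have a Farkas lemma whose certificate is finite, *with size bounded in terms of the number of inequalities alone*. The bound does not depend on the space, on the functions, or on a margin of infeasibility. Strict inequalities are allowed, so the lemma certifies exact global optimality, also at degenerate or non-isolated solutions. It applies to $(P)$ whenever the $g_j$ are polyhedral, with no restriction on the convex functions $f_j$. For weak inequalities, we also determine exactly which further convex constraints can be imposed without losing finite certificates.

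Two classical ideas enter the proof. One is the matching argument behind Tarsi's lemma on minimal unsatisfiable formulas [1], which we apply to domains of conjugate functions. The other is a covering argument of Knaster–Kuratowski–Mazurkiewicz type [9], in which recession directions serve as points at infinity.

Section 2 presents the Farkas lemma, and Section 3 applies it to global optimization. The covering argument is given in the appendix.

## 2. Polyhedral Majorants and Farkas' Lemma

We write $X'$ for the dual space. The convex hull of a set $A$ is $\operatorname{co}A$, and the convex cone it generates is $\operatorname{cocone}A$, with $\operatorname{cocone}\emptyset=\{0\}$. A *polyhedron* is an intersection of finitely many closed half-spaces.

The conjugate of $h$ is $h^*(v)=\sup_x\{v(x)-h(x)\}$. Thus $(v,\alpha)\in\operatorname{epi}h^*$ means that $v-\alpha\leqslant h$. For $\varepsilon\geqslant0$,

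$$\partial_\varepsilon h(a)=\{v\in X'\mid (\forall x)\ h(x)\geqslant h(a)+v(x-a)-\varepsilon\}.$$

For continuous convex $h$, Lemma 2.1 of [5] states that

$$\operatorname{epi}h^*=\{(v,\ \varepsilon+v(a)-h(a))\mid \varepsilon\geqslant0,\ v\in\partial_\varepsilon h(a)\}.\tag{1}$$

A vector $u$ is a *recession direction* of $h$ if $h(x+su)\leqslant h(x)$ for all $x\in X$ and $s\geqslant0$.

Suppose that $h$ is constant along a closed subspace $L$ of finite codimension. Let $Z\neq\emptyset$ and $U$ be finite subsets of $X$, and let $U(h)$ consist of the recession directions of $h$ in $U$. The *polyhedral majorant* of $h$ determined by $(L,Z,U)$ is

$$\hat h(x)=\inf\Big\{\sum_{z\in Z}\mu_zh(z)\ \Big|\ \mu\geqslant0,\ \sum_z\mu_z=1,\ x-\sum_z\mu_zz\in L+\operatorname{cocone}U(h)\Big\},$$

where $\inf\emptyset=+\infty$. Convexity gives $\hat h\geqslant h$. The epigraph of $\hat h$ is a polyhedron, by the Minkowski–Weyl theorem in $(X/L)\times\mathbb R$. Directly from the definition,

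$$\operatorname{epi}\hat h^*=\{(v,\alpha)\in L^\perp\times\mathbb R\mid v(z)-\alpha\leqslant h(z)\ (z\in Z),\ \ v(u)\leqslant0\ (u\in U(h))\}.\tag{2}$$

Let $I$ be the disjoint union of $I_0$ and $I_1$, with $|I|=m<\infty$. For continuous convex functions $h_i:X\to\mathbb R$, we study the system

$$(S)\qquad h_i(x)\geqslant0\quad(i\in I_0),\qquad h_i(x)>0\quad(i\in I_1).$$

The subsystem indexed by $J\subset I$ is denoted $(S_J)$.

The first step is a reduction to finite dimensions. We use Rado's theorem [16]: finitely many subsets of a vector space have linearly independent representatives if the union of any $k$ of them spans a space of dimension at least $k$.

**LEMMA 2.1.** *Suppose that $(S_J)$ is inconsistent and that all its proper subsystems are consistent. Then*

$$\dim\operatorname{span}\bigcup_{i\in J}\operatorname{dom}h_i^*\leqslant|J|-1.$$

*In particular, the functions $h_i$, $i\in J$, are all constant along a closed subspace of codimension at most $|J|-1$.*

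*Proof.* For $T\subset J$, let $V_T$ be the span of $\bigcup_{i\in T}\operatorname{dom}h_i^*$, and let $r(T)\leqslant\infty$ be its dimension. Take any $T$ maximizing $|T|-r(T)$. The empty set gives the value $0$, so $r(T)$ is finite.

Let $L$ be the common kernel of the functionals in $V_T$. Then $L^\perp=V_T$. Each $h_i$ with $i\in T$ is constant along $L$, because it is the supremum of its affine minorants.

For $R\subset J\setminus T$, the restrictions to $L$ of the functionals in $\bigcup_{i\in R}\operatorname{dom}h_i^*$ span a space of dimension $r(T\cup R)-r(T)$. By the choice of $T$, this is at least $|R|$. Rado's theorem gives $v_i\in\operatorname{dom}h_i^*$, $i\in J\setminus T$, with linearly independent restrictions to $L$.

Suppose that $x$ solves $(S_T)$. By independence, there is $y\in L$ such that

$$h_i(x+y)\geqslant v_i(x+y)-h_i^*(v_i)>0\qquad(i\in J\setminus T).$$

Then $x+y$ solves $(S_J)$, which is impossible. Hence $(S_T)$ is inconsistent, and $T=J$.

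So $J$ is the only maximizer. Since $J\neq\emptyset$, it follows that $|J|-r(J)>0$. □

For linear inequalities this is the classical rank bound for minimal inconsistent systems, so $|J|-1$ cannot be improved. For strict inequalities in which each $h_i$ is a maximum of signed coordinates, it is Tarsi's lemma.

We now state the main result.

**THEOREM 2.1.** *For $m$ continuous convex functions $h_i:X\to\mathbb R$, the following statements are equivalent.*

(i) *The system $(S)$ is inconsistent.*

(ii) *There are a nonempty set $J\subset I$, a closed subspace $L$ of codimension at most $|J|-1$ along which each $h_i$, $i\in J$, is constant, and finite sets $Z,U$ with*
$$|Z|+|U|\leqslant2\cdot4^m,$$
*such that $(S_J)$ is inconsistent even when each $h_i$ is replaced by $\hat h_i$.*

(iii) *There are a nonempty set $J\subset I$, a subspace $V\subset X'$ of dimension at most $|J|-1$, and sets $E_i$ with*
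$$\operatorname{epi}h_i^*\subset E_i\subset V\times\mathbb R\qquad(i\in J),$$
*each defined in $V\times\mathbb R$ by at most $2\cdot4^m$ linear inequalities, such that every choice of $(v_i,\alpha_i)\in E_i$ admits multipliers $\lambda_i\geqslant0$ satisfying*

$$\sum_{i\in J}\lambda_iv_i=0,\qquad\sum_{i\in J}\lambda_i\alpha_i\geqslant0,\qquad\sum_{i\in J}\lambda_i\alpha_i+\sum_{i\in J\cap I_1}\lambda_i>0.\tag{3}$$

*If these statements hold and $I_1=\emptyset$, the data in* (ii) *can be chosen so that*

$$X=\bigcup_{i\in J}\Big(\operatorname{co}\{z\in Z\mid h_i(z)<0\}+\operatorname{cocone}U(h_i)+L\Big).\tag{4}$$

*Proof.* The proof is given in Section 5. □

Each inequality $\hat h_i\geqslant0$ or $\hat h_i>0$ is a finite disjunction of weak or strict linear inequalities. The inconsistency in (ii) is therefore established by finitely many linear multiplier identities. Corollary 2.2 below makes these explicit for strict systems.

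A convex system such as $e^x\leqslant0$ may be inconsistent and yet solvable to any accuracy. This cannot happen for a finite weak reverse convex system.

**COROLLARY 2.1.** *If the system $h_i(x)\geqslant0$, $i\in I$, is inconsistent, then*
$$\sup_{x\in X}\min_{i\in I}h_i(x)<0.$$

*Proof.* Let $-\delta$ be the largest negative number among the finitely many values $h_i(z)$, $i\in J$, $z\in Z$. Then $h_i\leqslant-\delta$ on the $i$th set in (4). □

The next corollary has the form of the Farkas lemma of [5], with finitely generated cones in place of closures.

**COROLLARY 2.2.** *Let $\beta\in\mathbb R$. Then $\min_{i\in I}h_i(x)\leqslant\beta$ for all $x\in X$ if and only if there are a nonempty set $J\subset I$ and nonempty finite sets $A_i\subset X'\times\mathbb R$ such that*

$$\operatorname{epi}h_i^*+(0,\beta)\subset\operatorname{cocone}\big(A_i\cup\{(0,1)\}\big)\qquad(i\in J),\tag{5}$$

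*and $\operatorname{co}\{a_i\mid i\in J\}$ meets $\{0\}\times\mathbb R_+$ for every choice of $a_i\in A_i$.*

*Proof.* Suppose that the bound holds, and apply Theorem 2.1 to the system $h_i-\beta>0$. The polyhedra $P_i=\{x\mid\hat h_i(x)\leqslant\beta\}$, $i\in J$, cover $X$. Discard the empty ones and write

$$P_i=\{x\mid v(x)\leqslant\alpha\ \text{ for all }(v,\alpha)\in A_i\}.$$

Every affine minorant of $h_i-\beta$ is nonpositive on $P_i$, so the linear Farkas lemma gives (5). For any choice of $(v_i,\alpha_i)\in A_i$, the system $v_i(x)>\alpha_i$, $i\in J$, is inconsistent. Motzkin's transposition theorem gives the required convex combination.

Conversely, define $P_i$ from $A_i$ by the same formula. The last condition of the corollary shows that no point lies outside all the $P_i$. By (5), $h_i\leqslant\beta$ on $P_i$. □

**EXAMPLE 2.1.** The size of the certificate must grow exponentially. In $\mathbb R^n$, take the $m=2n+1$ inconsistent inequalities

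$$x_j\geqslant0,\quad1-x_j\geqslant0\quad(j=1,\dots,n),\qquad h(x):=\sum_jx_j(x_j-1)>0.$$

Each $c\in\{0,1\}^n$ satisfies the linear inequalities. So (ii) must use $h$, and it forces $\hat h(c)\leqslant0=h(c)$. Since $h$ is strictly convex and has no nonzero recession direction, $c\in Z$. Hence $|Z|\geqslant2^{(m-1)/2}$.

## 3. DC Minimization with Reverse Convex Constraints

We return to $(P)$ and assume that each $g_j$, $0\leqslant j\leqslant q$, is the maximum of finitely many continuous affine functions. Let $m$ be the total number of these affine pieces.

For each piece $\ell$ of $g_j$, form the convex function $h_i=f_j-\ell$. Put its index in $I_1$ if $j=0$, and in $I_0$ otherwise. After a change of sign in the objective, $(P)$ becomes

$$(RP)\qquad\text{global maximize }\min_{i\in I_1}h_i(x)\quad\text{subject to }h_i(x)\geqslant0,\quad i\in I_0.$$

At a feasible point $a$, define the slacks

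$$s_i=h_i(a)\quad(i\in I_0),\qquad s_i=h_i(a)-\min_{l\in I_1}h_l(a)\quad(i\in I_1).$$

**THEOREM 3.1.** *Suppose that $(RP)$ is feasible.*

(a) *If its optimal value is finite, it is attained. Moreover, one can delete some of the $h_i$, without changing this value, so that the remaining functions depend on at most $m-1$ continuous linear functionals.*

(b) *A feasible point $a$ is globally optimal if and only if the following holds. There are a nonempty set $J\subset I$, a subspace $V\subset X'$ of dimension at most $m-1$, and sets $G_i\subset V\times\mathbb R$, each defined by at most $2\cdot4^m$ linear inequalities, such that*

$$(\forall i\in J)(\forall\varepsilon\geqslant0)\quad\partial_\varepsilon h_i(a)\times\{\varepsilon\}\subset G_i,$$

*and every choice of $(v_i,\varepsilon_i)\in G_i$ admits $\lambda_i\geqslant0$ with*

$$\sum_{i\in J}\lambda_iv_i=0,\qquad\sum_{i\in J}\lambda_i(\varepsilon_i-s_i)\geqslant0,\qquad\sum_{i\in J}\lambda_i(\varepsilon_i-s_i)+\sum_{i\in J\cap I_1}\lambda_i>0.$$

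*Proof.* (a) Let $\beta$ be the optimal value. If it is not attained, the system $h_i\geqslant0$ $(i\in I_0)$, $h_i-\beta\geqslant0$ $(i\in I_1)$ is inconsistent. Corollary 2.1 then gives $\delta>0$ such that every feasible point has objective value at most $\beta-\delta$, a contradiction.

Next, the system

$$h_i(x)\geqslant0\quad(i\in I_0),\qquad h_i(x)-\beta>0\quad(i\in I_1)\tag{6}$$

is inconsistent. A minimal inconsistent subsystem contains an index from $I_1$, and so defines a relaxation of $(RP)$ with value $\beta$. Lemma 2.1 applies to it.

(b) Now let $\beta$ be the objective value at $a$. Optimality of $a$ means that (6) is inconsistent. Apply Theorem 2.1(iii) and use (1) to substitute $\alpha_i=\varepsilon_i+v_i(a)-s_i$. The terms $v_i(a)$ cancel in (3). □

### 3.1. The Convex Hull of the Feasible Set

The polyhedral structure studied in [4] persists for nonsmooth functions, unbounded feasible sets and infinite-dimensional spaces.

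**COROLLARY 3.1.** *Let $h_1,\dots,h_m$ be continuous convex functions on $X$, and let $F=\{x\mid h_i(x)\geqslant0,\ 1\leqslant i\leqslant m\}$ be nonempty. Then the closed convex hull $H$ of $F$ is a polyhedron. It is invariant under a closed subspace of codimension at most $m$.*

*Proof.* Put $d=\operatorname{dist}(\cdot,H)$ and adjoin the inequality $d(x)>0$. The resulting system of $m+1$ inequalities is inconsistent. Since $F\neq\emptyset$, the certificate of Theorem 2.1(ii) uses $d$, and

$$F\subset\{x\mid\hat d(x)\leqslant0\}\subset H.$$

The middle set is a polyhedron invariant under $L$. Being closed and convex, it equals $H$. □

### 3.2. A Stopping Rule

Over a polytope, a certificate can be found by convex minimization. As in Ueing's method [18], the auxiliary problems arise by reversing constraints. Here arbitrary approximate minimizers suffice, and they are used to build an upper bound.

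Let $Q\subset\mathbb R^n$ be a nonempty polytope, let $h_1,\dots,h_k:\mathbb R^n\to\mathbb R$ be convex, and put

$$\beta=\max_{x\in Q}\min_{1\leqslant i\leqslant k}h_i(x).$$

**THEOREM 3.2.** *Let $\eta\geqslant0$. For each nonempty face $F$ of $Q$ of dimension less than $k$, and each nonempty $T\subset\{1,\dots,k\}$, choose $z_{F,T}\in F$ with*

$$\max_{i\in T}h_i(z_{F,T})\leqslant\min_{x\in F}\max_{i\in T}h_i(x)+\eta.$$

*Form the majorants $\hat h_i$ from these points, with $L=\{0\}$ and $U=\emptyset$. Then*

$$\beta\leqslant\max_{x\in Q}\min_i\hat h_i(x)\leqslant\beta+\eta.$$

*Proof.* The chosen points include the vertices of $Q$, so each $\hat h_i$ is finite and piecewise affine on $Q$. The first inequality follows from $\hat h_i\geqslant h_i$.

At a maximizer of $\min_i\hat h_i$, choose supporting affine minorants $\ell_i$ of $\hat h_i$. The linear program

$$\max\{s\mid y\in Q,\ s\leqslant\ell_i(y),\ 1\leqslant i\leqslant k\}$$

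has an optimal vertex $(y,s)$. If the smallest face $G$ of $Q$ containing $y$ has dimension $d$, then $d+1$ of the last $k$ inequalities are active. Hence $d<k$. The point $y$ also maximizes $\min_i\hat h_i$.

Let $t>\beta$. The open sets $D_i=\{x\mid h_i(x)<t\}$ cover $G$. For $w\in G$, let $F(w)$ be the smallest face containing $w$, and let $T(w)=\{i\mid w\in D_i\}$. Put $\psi(w)=z_{F(w),T(w)}$. Then $h_i(\psi(w))<t+\eta$ whenever $w\in D_i$.

By Lemma 5.1 of the appendix, there is an $i$ such that $y$ is a convex combination of points $\psi(w)$ with $w\in D_i$. Thus $\hat h_i(y)<t+\eta$. Letting $t\downarrow\beta$ completes the proof. □

Suppose that $k$ is fixed, that $Q$ is the standard simplex of $\mathbb R^n$, and that each $h_i$ varies by at most $\Omega$ on $Q$. There are $O(n^k)$ auxiliary problems, each of dimension less than $k$. For $\eta>0$, the centre of gravity method [12] solves all of them with

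$$O\big(n^k\log(2+\Omega/\eta)\big)$$

evaluations of values and subgradients. The upper bound for $\beta$ is then determined by the stored values. The order $n^k$ is necessary, whatever local information an evaluation returns.

**THEOREM 3.3.** *Let $n\geqslant k$, let $Q$ be the standard simplex of $\mathbb R^n$, and let $0\leqslant\eta<1/(2k^2)$. There are convex quadratic functions $h_1,\dots,h_k$ with $\beta=0$ and the following property. For any set $Z$ of fewer than $\lfloor n/k\rfloor^k$ points, there are finite convex functions $h_i'$ that agree with $h_i$ near $Z$ and satisfy $\max_Q\min_ih_i'>\eta$.*

*Proof.* Split the coordinates into $k$ blocks of size at least $\lfloor n/k\rfloor$. Let $b_i(x)$ be the sum of the coordinates in block $i$, and put $h_i(x)=\|x\|_2^2-b_i(x)$. On $Q$,

$$\|x\|_2^2\leqslant\sum_ib_i(x)^2\leqslant\max_ib_i(x),$$

so $\beta\leqslant0$. All the $h_i$ vanish at each point of $Q$ that has one coordinate equal to $1/k$ in every block. Hence $\beta=0$. There are at least $\lfloor n/k\rfloor^k$ such points, at mutual distances of at least $\sqrt2/k$.

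Choose $\theta$ with $\eta<\theta<1/(2k^2)$. The closed balls of radius $\sqrt\theta$ about these points are disjoint, so one of them, with centre $c$, misses $Z$. Set

$$h_i'(x)=\max\{h_i(x),\ h_i(x)+\theta-\|x-c\|_2^2\}.$$

The second entry is affine, so $h_i'$ is convex. It equals $h_i$ outside the ball, and $h_i'(c)=\theta$ for every $i$. □

If $Q$ is replaced by the Euclidean unit ball, the same perturbation of $h(x)=\|x\|_2^2-1$ gives the familiar lower bound of order $\eta^{-(n-1)/2}$ for fixed $n$. A single non-polyhedral convex constraint can thus destroy the logarithmic dependence on the accuracy.

### 3.3. General Convex Constraints

We now allow convex constraints as general as those of [5]. Let

$$C=\{x\in X\mid g_\gamma(x)\leqslant0,\ \gamma\in\Gamma\}\neq\emptyset,$$

where $\Gamma$ is arbitrary and the $g_\gamma$ are continuous and convex. Write $\sigma_C(v)=\sup_Cv$, and let $B=\operatorname{dom}\sigma_C$ be the *barrier cone* of $C$. Consider the systems

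$$x\in C,\qquad h_i(x)\geqslant0\quad(i=1,\dots,m),\tag{7}$$

with $m\geqslant1$ finite and $h_i:X\to\mathbb R$ continuous and convex. Every finite system of weak DC inequalities takes this form once $g_j(x)\leqslant f_j(x)$ is written as $g_j(x)\leqslant t_j\leqslant f_j(x)$.

We say that (7) has a *finite certificate* if it remains inconsistent when $C$ is replaced by some polyhedron containing $C$. Theorem 2.1 then refutes (7) using finitely many linear consequences of the convex constraints. The next theorem gives the exact regularity condition on $C$.

**THEOREM 3.4.** *The following statements are equivalent.*

(a) *Every inconsistent system (7) has a finite certificate.*

(b) *The set $C$ is invariant under a closed subspace of finite codimension, and every inconsistent system (7) satisfies $\sup_{x\in C}\min_ih_i(x)<0$.*

(c) *The cone $B$ is finitely generated, and $A(C)$ is closed for every continuous linear map $A$ from $X$ to a finite-dimensional space.*

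The second condition in (c) goes back to Klee's study of asymptotes [8]. The polyhedral approximation used below is related to [13].

*Proof.* (a)⇒(b). The strict bound follows from Corollary 2.1, applied to the $h_i$ together with the inequalities defining the polyhedron.

Next take $m=1$ and $h_1=\operatorname{dist}(\cdot,C)-1$. By (a), the distance to $C$ is bounded on a nonempty polyhedron. It is therefore bounded on a translate of a closed subspace $L$ of finite codimension. A continuous convex function bounded above on such a translate is constant along $L$. Hence $C+L=C$.

(b)⇒(c). Applying (b) to the components of $\pm(Ax-y)$ shows that any $y\notin A(C)$ is at positive distance from $A(C)$. So $A(C)$ is closed.

To treat $B$, we pass to the quotient by $L$ and translate. We may thus assume that $X=\mathbb R^n$ and that $0$ is in the relative interior of $C$. Let $W$ be a subspace and put $C'=C\cap W$. By [17, Corollary 16.4.1],

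$$\operatorname{dom}\sigma_{C'}=B+W^\perp.$$

We claim that this cone is closed. Otherwise it contains a sequence $v_k\to v$ with $\sigma_{C'}(v)=\infty$. Lower semicontinuity gives $\sigma_{C'}(v_k)\to\infty$. After discarding finitely many terms, put

$$w_k=\frac{v_k}{\sigma_{C'}(v_k)},\qquad h(x)=\sup_k\{w_k(x)-1-1/k\}.$$

Since $w_k\to0$, the function $h$ is convex and Lipschitz. At a point of $C'$ the terms of the supremum are negative and tend to $-1$, so $h<0$ on $C'$. On the other hand $\sup_{C'}h=0$, because $\sigma_{C'}(w_k)=1$. The inequality $h\geqslant0$, together with linear inequalities describing $W$, now contradicts (b). This proves the claim.

It follows that $B$ and all its linear images are closed. By Mirkil's theorem [11] (see also [7]), a closed convex cone in $\mathbb R^n$ whose two-dimensional projections are all closed is finitely generated. This gives (c).

(c)⇒(a). Let $L$ be the common kernel of the functionals in $B$. It has finite codimension, and $C+L=C$. Let $\pi:X\to X/L$ be the quotient map and put $\tilde C=\pi(C)$. Give $X/L$ a norm whose unit ball $E$ is a polytope. The recession cone $M$ of $\tilde C$ is the polar of $B$, so $M=\operatorname{cocone}\{u_1,\dots,u_p\}$ for some vectors $u_j$.

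A lower semicontinuous convex function with polyhedral domain is continuous relative to that domain [17, Theorem 10.2]. This applies to $\sigma_C$ on $B$. By compactness of the dual unit sphere, for each $k\geqslant1$ there is a polytope $Z_k\subset\tilde C$ with $\sigma_C\leqslant\sigma_{Z_k}+\sigma_E/k$ on $B$. Comparing support functions, we see that the polyhedron $Q_k=Z_k+M+E/k$ satisfies

$$\tilde C\subset Q_k\subset\tilde C+E/k.$$

Suppose that (7) is inconsistent but has no finite certificate. Then there are points $x_k\in\pi^{-1}(Q_k)$ with $h_i(x_k)\geqslant0$ for all $i$. Since $Q_k\subset Q_1+E$, we can write

$$\pi x_k=c_k+\sum_jt_{kj}u_j,\qquad t_{kj}\geqslant0,$$

with $(c_k)$ bounded. Pass to a subsequence and absorb the bounded coefficients into $c_k$. We may then assume that $c_k\to c$, and that the sum runs over a possibly empty set $N$ of indices for which $t_{kj}\to\infty$.

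As $\operatorname{dist}(\pi x_k,\tilde C)\to0$, the point $c$ lies in the closure of $\tilde C+\operatorname{span}\{u_j\mid j\in N\}$. This set is closed by (c). Hence $c'=c+\sum_{j\in N}\rho_ju_j$ belongs to $\tilde C$ for some real numbers $\rho_j$. The polyhedron

$$Q=c'+\operatorname{cocone}\{u_j\mid j\in N\}$$

lies in $\tilde C$, and $\operatorname{dist}(\pi x_k,Q)\leqslant\|c_k-c\|$ for large $k$.

The inequalities $h_i\geqslant0$ and the linear inequalities defining $\pi^{-1}(Q)$ therefore form an inconsistent system whose violation at $x_k$ tends to zero. This contradicts Corollary 2.1. □

**EXAMPLE 3.1.** Condition (c) holds for the sum of a compact convex set and a polyhedron in $\mathbb R^n$. It fails for $C=\{x\in\mathbb R^2\mid x_1^2\leqslant x_2\}$, although this constraint satisfies Slater's condition. The inequality $x_1^2-x_2-1\geqslant0$ has no solution in $C$, but it has one in every polyhedron containing $C$.

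## 4. Conclusions and Further Research

For finite DC systems with polyhedral convex parts, the question of Jeyakumar and Glover has a non-asymptotic answer with no regularity assumption. Inconsistency and global optimality have certificates whose dimension and size are bounded in terms of the number of affine pieces. For weak inequalities over general convex constraint sets, Theorem 3.4 says exactly when finite certificates always exist, although it gives no bound on their size.

These results do not provide finite certificates for all DC systems, and Example 3.1 shows that certificates of the present kind need not exist. Infinite families of reverse convex constraints are not covered.

Two quantitative questions remain. The best base for the exponential bound in Theorem 2.1 lies between $\sqrt2$ and $4$, and we have not determined it. We also do not know whether the full product $n^k\log(1/\eta)$ in Section 3.2 is necessary.

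## 5. Appendix – Finite Convex Covers

We prove Theorem 2.1 through two lemmas. The first is a form of the Knaster–Kuratowski–Mazurkiewicz principle [9].

**LEMMA 5.1.** *Let a polytope $Q$ be covered by finitely many relatively open sets $D_i$. For each $w\in Q$, let $\psi(w)$ be any point of the smallest face of $Q$ containing $w$. Then*

$$Q=\bigcup_i\operatorname{co}\{\psi(w)\mid w\in Q\cap D_i\}.$$

*Proof.* Triangulate $Q$ so finely that each simplex lies in some $D_i$. Let $\phi:Q\to Q$ agree with $\psi$ at the vertices of the triangulation and be affine on each simplex. Then $\phi$ is continuous and maps every face of $Q$ into itself.

The straight-line homotopy from $\phi$ to the identity keeps the relative boundary of $Q$ in itself. So $\phi$ has degree one at every relative interior point, and it is onto. Finally, $\phi$ maps a simplex contained in $D_i$ into the $i$th convex hull. □

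**LEMMA 5.2.** *Let $X=\mathbb R^r$, and suppose that $(S_J)$ is inconsistent. There are finite sets $Z,U$ with*

$$|Z|+|U|\leqslant2\cdot2^{r+1}\cdot2^{|J|}$$

*such that, with $L=\{0\}$, the system $(S_J)$ remains inconsistent for the majorants $\hat h_i$. If $J\cap I_1=\emptyset$, then (4) holds as well.*

*Proof.* For $r=0$, take $Z=\{0\}$ and $U=\emptyset$. Let $r\geqslant1$.

Take a basis $e_1,\dots,e_r$ and put $e_0=-(e_1+\dots+e_r)$. For each proper subset $F$ of $\{0,\dots,r\}$, let $K_F=\operatorname{cocone}\{e_j\mid j\in F\}$. The cones with $|F|=r$ cover $\mathbb R^r$.

For $t>0$, put $\tau_i(t)=0$ if $i\in I_0$ and $\tau_i(t)=t$ if $i\in I_1$. Since $(S_J)$ is inconsistent, the open sets

$$D_i(t)=\{x\mid h_i(x)<\tau_i(t)\},\qquad i\in J,$$

cover $\mathbb R^r$.

Call a pair $(F,T)$, where $\emptyset\neq T\subset J$, *active* if $K_F\cap\bigcap_{i\in T}D_i(t)\neq\emptyset$ for every $t>0$. These intersections increase with $t$, and there are finitely many pairs. We can therefore fix $t_0>0$ such that the intersection is empty for every inactive pair and every $t\leqslant t_0$.

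*Choice of the certificate.* For an active pair, consider the nonempty closed convex set

$$W_{F,T}=\{x\in K_F\mid h_i(x)\leqslant\tau_i(t_0),\ i\in T\}.$$

If it is unbounded, it contains a ray with direction $u_{F,T}\in K_F\setminus\{0\}$. Each $h_i$ with $i\in T$ is bounded above on this ray, so $u_{F,T}$ is a recession direction of $h_i$ [17, Theorem 8.6]. Put $u_{F,T}$ in $U$.

If $W_{F,T}$ is bounded, choose $z^0_{F,T},z^1_{F,T}\in K_F$ with

$$h_i(z^0_{F,T})\leqslant0,\qquad h_i(z^1_{F,T})<\tau_i(t_0)\qquad(i\in T).$$

The second point exists because the pair is active. The first is obtained by compactness on letting $t\downarrow0$. Put both points in $Z$.

The stated bound on $|Z|+|U|$ holds. Also $Z\neq\emptyset$, because some pair with $K_F=\{0\}$ is active.

For a bounded pair and $0<t\leqslant t_0$, put

$$z_{F,T}(t)=(1-t/t_0)\,z^0_{F,T}+(t/t_0)\,z^1_{F,T}.$$

The definition of $\hat h_i$ gives

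$$\hat h_i(z_{F,T}(t))<\tau_i(t)\qquad(i\in T).\tag{8}$$

*The covering property.* Fix $0<t\leqslant t_0$. We show that

$$(\forall x\in\mathbb R^r)(\exists i\in J)\quad\hat h_i(x)<\tau_i(t).\tag{9}$$

It suffices to consider one cone $K=K_G$ with $|G|=r$. For $y\in K$, let $|y|$ be the sum of its coordinates in the basis $(e_j)_{j\in G}$. Choose $R>0$ larger than $|y|$ for every $y$ in a bounded set $W_{F,T}$ with $F\subset G$. The simplex

$$\Delta=\{(y,s)\in K\times\mathbb R_+\mid |y|+s=1\}$$

is covered by the relatively open sets $D_i'=\{(y,s)\in\Delta\mid Ry\in D_i(t)\}$.

For $w=(y,s)\in\Delta$, let $F\subset G$ be the support of $y$, and let $T=\{i\mid w\in D_i'\}$. The point $Ry$ shows that $(F,T)$ is active, and $Ry\in W_{F,T}$. Define

$$\psi(w)=\begin{cases}\dfrac{(z_{F,T}(t),\,1)}{1+|z_{F,T}(t)|}&\text{if }W_{F,T}\text{ is bounded},\\[3mm]\dfrac{(u_{F,T},\,0)}{|u_{F,T}|}&\text{otherwise.}\end{cases}$$

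The first component of $\psi(w)$ lies in $K_F$. If $s=0$, then $|Ry|=R$, so $W_{F,T}$ is unbounded and the last component of $\psi(w)$ is zero. Thus $\psi(w)$ belongs to the smallest face of $\Delta$ containing $w$.

Let $x\in K$. By Lemma 5.1, there is an $i$ such that $(x,1)/(1+|x|)$ is a convex combination of points $\psi(w)$ with $w\in D_i'$. Multiplying by $1+|x|$ gives

$$x=\sum\mu_{F,T}\,z_{F,T}(t)+\sum\nu_{F,T}\,u_{F,T},\qquad\mu,\nu\geqslant0,\quad\sum\mu_{F,T}=1,\tag{10}$$

where $i\in T$ for every pair that occurs. The directions in (10) belong to $U(h_i)$, so $\hat h_i$ does not increase along them. Convexity of $\hat h_i$ and (8) now give (9).

Suppose that $x$ solves the majorized system. Choose $t\in(0,t_0]$ with $t\leqslant\hat h_i(x)$ for all $i\in J\cap I_1$. Then $\hat h_i(x)\geqslant\tau_i(t)$ for all $i\in J$, contrary to (9).

Finally, let $J\cap I_1=\emptyset$ and take $t=t_0$. Then (10) uses only points $z^1_{F,T}$ at which $h_i$ is negative, which proves (4). □

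*Proof of Theorem 2.1.* (i)⇒(ii). Choose a minimal inconsistent subsystem $(S_J)$. By Lemma 2.1, its functions are constant along a closed subspace $L$ of codimension $r\leqslant|J|-1$. Apply Lemma 5.2 in $X/L$, and choose representatives in $X$ for the resulting points and directions. Their number is at most $2\cdot2^{r+1}\cdot2^{|J|}\leqslant2\cdot4^m$. The same lemma gives (4) when $I_1=\emptyset$.

(ii)⇒(iii). Put $V=L^\perp$ and $E_i=\operatorname{epi}\hat h_i^*$. By (2), $E_i$ is defined by at most $|Z|+|U|$ inequalities. It contains $\operatorname{epi}h_i^*$, because $h_i\leqslant\hat h_i$.

For any choice of $(v_i,\alpha_i)\in E_i$ we have $v_i-\alpha_i\leqslant\hat h_i$. Hence the linear system

$$v_i(x)\geqslant\alpha_i\quad(i\in J\cap I_0),\qquad v_i(x)>\alpha_i\quad(i\in J\cap I_1)$$

is inconsistent. By Motzkin's transposition theorem in $X/L$, this is equivalent to the existence of $\lambda\geqslant0$ satisfying (3).

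(iii)⇒(i). Suppose that $x$ solves $(S)$. For $i\in J$, take a subgradient $v_i$ of $h_i$ at $x$ and put $\alpha_i=v_i(x)-h_i(x)$. Then $(v_i,\alpha_i)\in\operatorname{epi}h_i^*\subset E_i$. For multipliers satisfying (3),

$$0\leqslant\sum_{i\in J}\lambda_ih_i(x)=-\sum_{i\in J}\lambda_i\alpha_i\leqslant0.$$

So $\sum_i\lambda_i\alpha_i=0$, and $\lambda_i=0$ for every $i\in J\cap I_1$. This contradicts the last condition in (3). □
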